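# A one-step proof of the stability criterion for generalized entropies

Claude

*Autonomous unpublished manuscript*

The generalized entropy generated by a strictly decreasing integrable function with range $(0,1)$ is considered. The criterion of Abe, Kaniadakis, and Scarfone for its Lesche stability is proved, together with their quantitative bound, from a single fact: an integral is largest when taken over the set where the integrand is positive. The subadditivity estimate in the shortest earlier derivation known to us turns out to be unnecessary, and no differentiability is assumed. The method also gives a short proof of the known optimal continuity bound. The criterion, written with an upper limit, is shown to be necessary as well.

## I. INTRODUCTION

Many complex systems exhibit long-lived distributions that are far from exponential. Such a distribution can be brought within the maximum entropy principle by adapting the entropy to it, and Abe [1] has given a general construction for doing so. The resulting entropy is of experimental use only if a small error in the distribution causes an error that is small compared with the maximum entropy, however many states the system has. This requirement is due to Lesche [2], and concavity alone does not guarantee it [3].

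Abe, Kaniadakis, and Scarfone [4] bounded the relative error for the entropies of Ref. [1] and deduced a sufficient condition for stability. Naudts [5] reached the corresponding bound, for entropies built from deformed logarithms, by a shorter route. His argument, which is in the tradition of Fannes' inequality [6], has two ingredients: a subadditivity estimate and a tangent-line inequality. It is the simplest earlier proof known to us. The optimal bound was found later by longer arguments based on majorization [7,8].

In this paper, we prove the result of Ref. [4] with one ingredient, namely subtracting a constant from the integrand and looking at the sign of what remains. The device is classical. It underlies Steffensen's inequality [9] and the bathtub principle [10], although neither result is invoked here. Our contribution is to notice that it can be applied directly to the entropy difference, with no preparatory estimate. Sections II and III contain the whole proof, and the later sections are supplementary.

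## II. GENERALIZED ENTROPY

Let $f$ be a strictly decreasing integrable function mapping $(t_{\min},t_{\max})$ onto $(0,1)$. Since $f\to1$ at the left endpoint, $t_{\min}$ is finite. For a probability distribution $p$ on $W\ge2$ states, the entropy of Refs. [1,4] is

$$S[p]=\int_{t_{\min}}^{t_{\max}}dt\,\Big[1-\sum_{i=1}^W\big(p_i-f(t)\big)_+\Big]+c. \tag{1}$$

Here $(x)_+=\max\{0,x\}$, and $c$ is fixed by $S[(1,0,\dots,0)]=0$. Put

$$h(s)=f^{-1}(s)-t_{\min},\qquad g(x)=\int_0^x ds\,h(s), \tag{2}$$

with $h(1)=0$. The function $h$ is nonnegative and strictly decreasing on $(0,1]$.

The integrand in Eq. (1) equals $\sum_i\min\{p_i,f(t)\}$. The region under the graph of $\min\{x,f(t)\}$ has width $h(s)$ at each height $s<x$, so its area is $g(x)$. Hence $g(1)=\int dt\,f(t)$ is finite, and we recover the usual form

$$S[p]=\sum_{i=1}^W g(p_i)-g(1). \tag{3}$$

In particular, the entropy $S_W$ of the uniform distribution satisfies

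$$S_W=Wg(1/W)-g(1)=\int_0^1 ds\,\big[h(s/W)-h(s)\big]\ \ge\ S_2>0. \tag{4}$$

## III. STABILITY CRITERION

Let $S_{\max}$ be the largest value of $S$ on $W$ states, and write $\|p-p'\|_1=\sum_i|p_i-p'_i|$. The entropy is *Lesche stable* if, for each $\varepsilon>0$, there is a $\delta>0$ independent of $W$ such that

$$\|p-p'\|_1<\delta\quad\Longrightarrow\quad\frac{|S[p]-S[p']|}{S_{\max}}<\varepsilon. \tag{5}$$

Suppose that $\|p-p'\|_1\le\delta$, where $0<\delta\le2$, and set $a=\delta/W$. The function $h-h(a)$ is positive to the left of $a$ and negative to the right. Therefore every interval $I\subset[0,1]$ satisfies

$$\int_I ds\,\big[h(s)-h(a)\big]\le\int_0^a ds\,\big[h(s)-h(a)\big]=g(a)-a\,h(a). \tag{6}$$

Apply this to the $W$ intervals $I_i$ with endpoints $p_i$ and $p'_i$. Their total length is at most $\delta=Wa$, so Eq. (3) gives

$$|S[p]-S[p']|\ \le\ \sum_{i=1}^W\int_{I_i}ds\,h(s)\ \le\ \delta\,h(a)+W\big[g(a)-a\,h(a)\big]\ =\ Wg(\delta/W). \tag{7}$$

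This is the entire estimate. Dividing by $S_{\max}\ge S_W$, we obtain

$$\frac{|S[p]-S[p']|}{S_{\max}}\le B(\delta,W), \tag{8}$$

$$B(\delta,W)\equiv\frac{Wg(\delta/W)}{S_W}
=\frac{\int_0^{\delta/W}ds\,f^{-1}(s)-t_{\min}\,\delta/W}{\int_0^{1/W}ds\,f^{-1}(s)-(1/W)\int_0^1ds\,f^{-1}(s)}. \tag{9}$$

Now assume that

$$\lim_{\delta\to+0}\ \limsup_{W\to\infty}B(\delta,W)=0. \tag{10}$$

Given $\varepsilon>0$, choose $\delta$ so that $B(\delta,W)<\varepsilon$ for all but finitely many $W$. For each fixed $W$, $B(\delta,W)$ decreases to zero as $\delta$ does, so a smaller $\delta$ works for all $W$. We have thus proved the following.

**Theorem** (Abe, Kaniadakis, and Scarfone [4]). *Let $f$ be strictly decreasing and integrable, with range $(0,1)$. The entropy in Eq. (1) obeys Eq. (8) whenever $W\ge2$, $0<\delta\le2$, and $\|p-p'\|_1\le\delta$. If Eq. (10) holds, this entropy is Lesche stable.*

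With $\delta=\|p-p'\|_1$, Eqs. (8) and (9) are exactly Eqs. (17) and (18) of Ref. [4], and the condition in Eq. (19) there implies Eq. (10). We have not needed $f^{-1}$ to be piecewise differentiable or the limit in $W$ to exist. The conclusion covers all finite $W$ along with the thermodynamic limit.

We end this section by comparing the proof with the earlier ones. In Ref. [4], the integral in Eq. (1) is split at a variable point and the two pieces are estimated separately. The result is then minimized over that point and integrated by parts, and a boundary term is shown to vanish. Our level $h(a)$ is the optimal splitting point found there, shifted by $t_{\min}$, but these steps are no longer required.

In our notation, the two ingredients of Ref. [5] (Appendices A and C) are

$$\int_I ds\,h(s)\le g(|I|),\qquad g(x)\le g(a)+(x-a)\,h(a), \tag{11}$$

where $|I|$ is the length of $I$ and again $a=\delta/W$. Together they imply Eq. (6). However, the second is just Eq. (6) for $I=[0,x]$, and the sign argument that proves it works equally well for every interval. The first, which is subadditivity, can therefore be deleted.

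Subadditivity is not concealed in our argument either. Equations (6) and (7) require only that $h\ge h(a)$ to the left of $a$ and $0\le h\le h(a)$ to the right, and under this assumption subadditivity can be false. For instance, let $h$ equal $1$ on $(0,a/2)$, $2$ on $[a/2,a)$, and $0$ on $[a,1]$. Then Eqs. (6) and (7) hold, whereas the first inequality in Eq. (11) fails for $I=[a/2,a]$.

## IV. OPTIMAL BOUND AND CONVERSE

We keep the assumptions of Sec. II. Let $\|p-p'\|_1=2\eta$ with $0<\eta<1$. Using two levels instead of one, we shall show that

$$|S[p]-S[p']|\le(W-1)\,g\Big(\frac{\eta}{W-1}\Big)+g(1-\eta)-g(1). \tag{12}$$

This bound is known. See Ref. [11] for the Shannon case, and Refs. [7,8] for the general case. It is attained by

$$p=\Big(1-\eta,\frac{\eta}{W-1},\dots,\frac{\eta}{W-1}\Big),\qquad p'=(1,0,\dots,0). \tag{13}$$

For an arbitrary pair at distance $2\eta$, at most $W-1$ indices have $p_i>p'_i$, and their intervals have total length $\eta$. Since the right-hand side of Eq. (6) is nonnegative, the choice $a=\eta/(W-1)$ gives

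$$\sum_{p_i>p'_i}\int_{I_i}ds\,h(s)\le\eta\,h(a)+(W-1)\big[g(a)-a\,h(a)\big]=(W-1)\,g(a). \tag{14}$$

The intervals with $p_i<p'_i$ also have total length $\eta$. The function $k=(h(1-\eta)-h)_+$ is nonnegative and nondecreasing, so for these intervals $\int_{I_i}k\le\int_0^{p'_i}k\le p'_i\int_0^1k$. Using $h\ge h(1-\eta)-k$ and $\sum_ip'_i=1$, we find

$$\sum_{p_i<p'_i}\int_{I_i}ds\,h(s)\ge\eta\,h(1-\eta)-\int_0^1ds\,k(s)=g(1)-g(1-\eta). \tag{15}$$

Subtracting Eq. (15) from Eq. (14) bounds $S[p]-S[p']$, and interchanging $p$ and $p'$ completes the proof of Eq. (12).

The pair in Eq. (13) also shows that Eq. (10) is necessary. Because $g$ increases and $h$ decreases, we have $(W-1)g(\eta/(W-1))\ge\frac12Wg(\eta/W)$ and $g(1)-g(1-\eta)\le\eta\,g(1)$. For this pair, therefore,

$$B(\eta,W)\le 2\,\frac{S[p]-S[p']}{S_W}+\frac{2\eta\,g(1)}{S_2}. \tag{16}$$

Moreover, summing Eq. (6) over the intervals $[0,r_i]$, with $a=1/W$, shows that $S[r]\le S_W$ for every distribution $r$. Thus $S_W=S_{\max}$. If $S$ is stable, the right-hand side of Eq. (16) tends to zero with $\eta$, uniformly in $W$. Hence, *for the entropies of Sec. II, Lesche stability is equivalent to Eq. (10).* A related characterization, in terms of the limit of $g(zx)/g(x)$ as $x\to+0$, has been given by Hanel and Thurner [12].

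## V. EXAMPLES

The three examples of Ref. [4] can be treated together. Suppose that $g(x)\sim Kx^\rho(-\ln x)^\sigma$ as $x\to+0$, where $K>0$ and either $0<\rho<1$, or $\rho=1$ and $\sigma>0$. Then $Wg(1/W)\to\infty$, so

$$\lim_{W\to\infty}B(\delta,W)=\lim_{W\to\infty}\frac{g(\delta/W)}{g(1/W)}=\delta^{\rho}, \tag{17}$$

and the theorem gives stability.

### 1. Entropy for stretched-exponential distribution

Take $f(t)=\exp(-t^\gamma)$ on $(0,\infty)$, with $0<\gamma\le1$ [13]. Then

$$g(x)=\int_0^xds\,(-\ln s)^{1/\gamma}\sim x(-\ln x)^{1/\gamma}, \tag{18}$$

so $\rho=1$ and $\sigma=1/\gamma$. The value $\gamma=1$ gives the Boltzmann-Gibbs-Shannon entropy.

### 2. Quantum-group entropy

For $0<q<1$, the entropy of Ref. [14] corresponds to $t_{\min}=-1$ and

$$g(x)=x+\frac{x^q-x^{1/q}}{q^{-1}-q}, \tag{19}$$

so $\rho=q$ and $\sigma=0$.

### 3. $\kappa$-entropy

For $0<\kappa<1$, take $f^{-1}(s)=(s^{-\kappa}-s^{\kappa})/(2\kappa)$, the negative of the $\kappa$-logarithm [15]. Then $t_{\min}=0$ and

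$$g(x)=\frac1{2\kappa}\left(\frac{x^{1-\kappa}}{1-\kappa}-\frac{x^{1+\kappa}}{1+\kappa}\right), \tag{20}$$

so $\rho=1-\kappa$ and $\sigma=0$.

## VI. CONCLUDING REMARKS

We have derived the bound and the stability criterion of Ref. [4] by comparing $h$ with one constant. A second constant yields the optimal bound without majorization.

The proof can also be read as a picture. The entropy difference is at most the total area of $W$ vertical strips under the graph of $h$. Cut each strip at the height $h(a)$. The lower pieces fit side by side into a rectangle of width $Wa$, and each upper piece fits into the cap of the graph above the cut. The rectangle and the $W$ caps reassemble into exactly $W$ copies of the region under $h$ over $[0,a]$, which is Eq. (7).
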